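\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\Km}{\mathsf{K}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Half-Integral Duals for Multicut: A Min-Max Theorem\\ for Sign Patterns with a Tight Cycle Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Primal-dual solvers for the multicut (correlation clustering) problem obtain lower bounds from conflicted cycles, i.e.\ cycles with exactly one repulsive edge. Call a sign pattern \emph{tight} if the cycle relaxation is exact for all costs with these signs. We prove that for every tight sign pattern and all integer costs, the minimum disagreement of a clustering equals the maximum value of a \emph{half-integral} packing of conflicted cycles. The denominator $2$ is best possible. This is the multicut counterpart of the half-integrality theorem of Geelen and Guenin for max-cut, and it proves Seymour's dyadic conjecture for the ideal clutters of conflicted cycles.

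The result follows from a new multiflow theorem. If a signed graph has neither the flow-star with three leaves nor the split $K_5$ as a minor, then every Eulerian instance on it that satisfies the cut condition has an integral routing. No assumption on planarity or on the number of commodities is made. Both results are existence theorems.
\end{abstract}

\section{Introduction}

The multicut problem~\cite{ChopraRao}, or correlation clustering~\cite{BBC}, asks for a partition of a graph whose edges are attractive or repulsive. Solvers for large instances certify their solutions through the dual of the cycle relaxation. Some pack conflicted cycles directly~\cite{LKA}. Others triangulate the cycles and pass messages~\cite{SA}. The RAMA solver of Abbas and Swoboda~\cite{RAMA} also uses the resulting reduced costs to select edges for contraction, and motivates this step by the case of a tight relaxation.

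What does an optimal dual look like in that case? Tightness makes the primal solution integral, but it gives no evident control over the dual. For a single tight instance there is none: three repulsive edges already allow unbounded denominators~\cite{Lomonosov}. Seymour conjectured that the situation changes when a covering relaxation is tight for \emph{all} weights. Integer weights should then admit an optimal packing whose denominators are powers of two~\cite[\S79.3e]{SchrijverBook}. For clustering into at most two parts, Geelen and Guenin~\cite{GG} proved that denominator $2$ suffices. We prove the same for an unrestricted number of parts. Our contributions are the following.

\begin{description}
\item[\textit{Flows:} Two Excluded Minors.] Regard attractive edges as capacities and repulsive edges as demands. If two signed graphs $\Sm$ and $\Km$, on four and six nodes, are excluded as minors, then the cut condition implies an integral routing for all Eulerian weights (Theorem~\ref{thm:routing}).
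\item[\textit{Dual:} Half-Integral Packings.] If a sign pattern is tight, then all integer weights admit an optimal packing of conflicted cycles that is half-integral and has integral edge loads (Theorem~\ref{thm:half}).
\item[\textit{Primal-Dual:} Exact Reparametrizations.] For tight sign patterns and integer costs, the edge-triangle dual of~\cite{SA,RAMA}, on a suitable set of triangles, attains the multicut optimum with half-integral multipliers and integral reduced edge costs (Corollary~\ref{cor:lagrange}).
\end{description}

\section{Related Work}

\paragraph{Tightness of the cycle relaxation:}
Series-parallel graphs are tight for every sign pattern~\cite{Chopra}, and Cornaz~\cite{Cornaz} showed that they have integral optimal packings. Patterns with two repulsive edges are tight and have half-integral optimal packings by Hu's theorem~\cite{Hu}. Lange~\cite{Lange} studied tight patterns in general under the name \emph{flow-partitionable}. He characterized them when the attractive edges form a tree or a circuit, and set aside the behaviour of the dual. Both $\Sm$ and $\Km$ are among his obstructions. Our proof covers all tight patterns and does not need a complete list of obstructions.

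\paragraph{Packing in ideal clutters:}
For two clusters the relevant cycles are those with an odd number of repulsive edges. Guenin~\cite{Guenin} proved that their covering relaxation is integral exactly when there is no odd-$K_5$ minor. Schrijver~\cite{SchrijverShort} gave a short proof, and Geelen and Guenin~\cite{GG} obtained integral packings for Eulerian weights. Their theorem does not apply directly here, because a tight sign pattern can have an odd-$K_5$ minor (Section~\ref{sec:examples}). Seymour's conjecture is open even for binary clutters~\cite{AGT}.

\paragraph{Multiflows and the cut condition:}
For Eulerian instances the cut condition implies an integral routing in several settings. These include two commodities~\cite{RW}, planar supply graphs with all terminals on one face~\cite{OS}, instances without an odd-$K_5$ minor~\cite{GG}, and series-parallel supply graphs without an odd spindle minor~\cite{CFW}. Theorem~\ref{thm:routing} contains the first of these results. It does not subsume the other three.

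\paragraph{Techniques:}
From~\cite{GG} we take the idea of raising one capacity by two, following three cycles through that edge and simplifying their acyclic union (Lemmas~\ref{lem:knot} and~\ref{lem:normal}). Lemma~\ref{lem:six} adapts the contraction argument of~\cite{SchrijverShort}. Those proofs switch signs across cuts, which allows them to contract repulsive edges. Switching does not preserve conflicted cycles. The main new step, Lemma~\ref{lem:grow}, replaces it by a procedure that grows a cut.

\section{Method}

A \emph{signed graph} is a loopless graph $G=(V,E)$, possibly with parallel edges, whose edges are split into attractive edges $E^+$ and repulsive edges $E^-$. Weights $w\ge0$ correspond to the costs $c_e=w_e$ on $E^+$ and $c_e=-w_e$ on $E^-$. The \emph{disagreement} of a partition of $V$ is the weight of the attractive edges between parts plus that of the repulsive edges inside parts. Its minimum is $\tau(w)$, so the minimum cost of a multicut is $\tau(w)-w(E^-)$.

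\subsection{Conflicted Cycles \& Tight Sign Patterns}

A cycle is \emph{conflicted} if it has exactly one repulsive edge. A \emph{packing} assigns values $y_C\ge0$ to the conflicted cycles such that the \emph{load} $\sum_{C\ni e}y_C$ of each edge $e$ is at most $w_e$. Let $\nu^*(w)$ be the maximum of $\sum_Cy_C$. Every partition disagrees with an edge of every conflicted cycle, so $\nu^*(w)\le\tau(w)$. The cycle relaxation has optimum $\nu^*(w)-w(E^-)$~\cite{LKA}.

\begin{definition}[Tight Sign Pattern]
$G$ is \emph{tight} if $\nu^*(w)=\tau(w)$ for all $w\in\Z_{\ge0}^E$.
\end{definition}

Equivalently, the clutter of conflicted cycles is ideal.

\subsection{Flows: Routing under the Cut Condition}

\begin{definition}[Routing]
Weights $w\in\Z_{\ge0}^E$ are \emph{Eulerian} if $w(\delta(v))$ is even for each node $v$. They satisfy the \emph{cut condition} if
\begin{equation}
\sigma_U(w):=w(\delta(U)\cap E^+)-w(\delta(U)\cap E^-)\ \ge\ 0\qquad\text{for all }U\subseteq V.
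\end{equation}
A \emph{routing} of $w$ is a multiset of conflicted cycles that uses each repulsive edge $e$ exactly $w_e$ times and each attractive edge $e$ at most $w_e$ times.
\end{definition}

A routing is thus an integral multiflow with capacities on $E^+$ and demands on $E^-$. In clustering terms, the cut condition says that a single cluster is optimal.

\begin{definition}[Minors]
A \emph{minor} of $G$ arises by deleting nodes and edges and contracting attractive edges. Loops are discarded.
\begin{itemize}
\item The \emph{flow-star} $\Sm$ has a centre with attractive edges to three leaves. The leaves are pairwise joined by repulsive edges.
\item The \emph{split $K_5$}, written $\Km$, has nodes $s,t,p,m_1,m_2,m_3$. Its attractive edges are $sm_i$ and $tm_i$ for $i=1,2,3$, together with $pm_2$ and $pm_3$. Its repulsive edges are $st$, $m_2m_3$ and $pm_1$.
\end{itemize}
\end{definition}

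\begin{theorem}\label{thm:routing}
Let $G$ have neither $\Sm$ nor $\Km$ as a minor. Then every Eulerian $w\in\Z_{\ge0}^E$ that satisfies the cut condition has a routing.
\end{theorem}

The proof is in the Appendix. A minimal counterexample can be routed after one attractive edge receives two extra units. At least three cycles pass through this edge, and each comes with a cut that is tight for all other cycles. A cut through the edge that is tight for all cycles and avoids unused capacity would violate the cut condition. We try to grow such a cut from each pair of the three. Unless $\Sm$ appears, a failed attempt connects the two cycles by a path with at most one repulsive edge. The three connections together yield $\Sm$ or $\Km$.

\subsection{Dual: Half-Integral Packings}

\begin{lemma}\label{lem:excluded}
A tight signed graph has neither $\Sm$ nor $\Km$ as a minor.
\end{lemma}

\begin{proof}
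Give $\Sm$ unit weights. Each conflicted cycle uses two of the three attractive edges, and the value $\frac12$ on each is feasible. Hence $\nu^*=\frac32$.

In $\Km$ give weight $2$ to $pm_1$ and weight $1$ to the other ten edges. Every conflicted cycle uses at least three of these ten. Exactly ten cycles use three of them: three through $st$, three through $m_2m_3$ and four through $pm_1$. They cover each of the ten edges three times. Hence $\nu^*=\frac{10}3$.

If $G$ has one of these minors, extend its weights by zero on deleted edges and by a large integer on contracted edges. This does not change $\nu^*$, whereas $\tau$ is an integer.
\end{proof}

\begin{theorem}\label{thm:half}
Let $G$ be tight and $w\in\Z_{\ge0}^E$. Then there is a packing of value $\tau(w)$ in which all $y_C$ lie in $\frac12\Z$ and all loads are integers.
\end{theorem}

\begin{proof}
Choose a minimal integer vector $0\le w'\le w$ with $\nu^*(w')=\nu^*(w)$. Every optimal packing for $w'$ has load exactly $w'$. Indeed, suppose the load on $e$ is below $w'_e$. Removing less than one unit gives a packing for $w'-\chi_e$. Since $\nu^*$ is integral on integer weights, $\nu^*(w'-\chi_e)=\nu^*(w')$, contrary to minimality.

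So $w'$ is a nonnegative combination of conflicted cycles, and $w'(E^-)=\nu^*(w)=\tau(w)$. Each conflicted cycle satisfies the cut condition, hence so does $w'$. By Lemma~\ref{lem:excluded} and Theorem~\ref{thm:routing}, the Eulerian vector $2w'$ has a routing. Halving it gives a packing for $w'$ of value $w'(E^-)$. This packing is optimal, so its load is $w'$.
\end{proof}

\subsection{Primal-Dual: Exact Reparametrizations}

Let $G$ be simple and let $T$ be a set of triangles on $V$. Missing sides are added as edges of cost zero. Let $\mathcal M_T$ be the set of vectors in $\{0,1\}^3$ that do not have exactly one entry $1$. The dual used in~\cite{SA,RAMA} maximizes
\begin{equation}
\mathrm{LB}(\lambda)=\sum_e\min(0,c^\lambda_e)+\sum_{t\in T}\min_{z\in\mathcal M_T}\la c^\lambda_t,z\ra,
\end{equation}
where $c^\lambda_e=c_e+\sum_{t\ni e}\lambda_{t,e}$ and $c^\lambda_t=-(\lambda_{t,e})_{e\in t}$.

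\begin{corollary}\label{cor:lagrange}
Let $G$ be simple and tight, and let the costs be integers with the signs of $G$. Then there are triangles $T$ and half-integral multipliers $\lambda$ such that $\mathrm{LB}(\lambda)$ equals the minimum multicut cost and every $c^\lambda_e$ is an integer.
\end{corollary}

\begin{proof}
Take $y$ from Theorem~\ref{thm:half} and start with $\lambda=0$. Let $C=v_0\dots v_l$ be a cycle with repulsive edge $v_0v_l$. For $h=1,\dots,l-1$ add $y_C\cdot(1,1,-1)$ to the cost of the triangle $(v_0v_h,\,v_hv_{h+1},\,v_0v_{h+1})$. These costs are nonnegative on $\mathcal M_T$, so every triangle has minimum zero. The contributions on the chords of $C$ cancel. After all cycles are processed, each edge cost has moved towards zero by exactly its load. Thus $c^\lambda_e\in\Z$ and $\mathrm{LB}(\lambda)=\tau(w)-w(E^-)$.
\end{proof}

\section{Examples}\label{sec:examples}

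\paragraph{The denominator:}
Take an attractive $4$-cycle with both diagonals repulsive and unit weights. It is tight~\cite{Hu,Lange} and has $\tau=2$. Any two conflicted cycles share an edge, so integral packings have value at most $1$. Joining a new node to all four nodes by repulsive edges creates no conflicted cycle and makes the weights Eulerian. So parity does not remove the denominator in Theorem~\ref{thm:half}.

\paragraph{The two minors:}
Two classical instances show that neither minor can be dropped from Theorem~\ref{thm:routing}.

First, take an attractive $K_{2,3}$, make the other four pairs repulsive and use unit weights. A set with $a$ nodes of the small side and $b$ nodes of the large side has $\sigma_U=(a-b)(a-b+1)\ge0$. A routing needs $8$ units of capacity and only $6$ exist. The instance is Eulerian and too small to contain $\Km$.

Second, take $\Km$ with the Eulerian weights of Lemma~\ref{lem:excluded}. Here $\tau\ge\lceil10/3\rceil=w(E^-)$, so the cut condition holds. A routing needs $10$ units and only $8$ exist. There is no minor $\Sm$, since its leaves would use all six nodes.

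\paragraph{Odd-$K_5$ minors:}
If $E^+$ is a path and $E^-$ is arbitrary on its nodes, then the constraint matrix is an interval matrix with unit columns appended. Hence $G$ is tight, although $E^-$ may contain $K_5$.

\paragraph{Discussion:}
Theorem~\ref{thm:half} needs tightness of the sign pattern. For every $k$, Lomonosov~\cite{Lomonosov} gives an integer instance with three demands that is fractionally routable but has no $\frac1k$-integral routing. Such an instance has $\nu^*(w)=\tau(w)=w(E^-)$.

\section{Conclusion}

When the signs alone guarantee that the cycle relaxation is exact, optimality for integer costs has a half-integral certificate. The proof uses only two small obstructions to tightness, and their absence already makes the cut condition sufficient. We give no polynomial bound for finding the certificate and do not claim that message passing reaches it. We also leave open whether Theorem~\ref{thm:routing} extends to all signed graphs on which the cut condition implies fractional routability.

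\begin{thebibliography}{99}\small
\bibitem{RAMA} A.~Abbas and P.~Swoboda. RAMA: A rapid multicut algorithm on GPU. \emph{CVPR}, 2022. arXiv:2109.01838.
\bibitem{AGT} M.~Alghasi, B.~Guenin and L.~Tun\c{c}el. The local dyadic conjecture. arXiv:2610.29197, 2026.
\bibitem{BBC} N.~Bansal, A.~Blum and S.~Chawla. Correlation clustering. \emph{Machine Learning} 56, 2004.
\bibitem{CFW} A.~Chakrabarti, L.~Fleischer and C.~Weibel. When the cut condition is enough: A complete characterization for multiflow problems in series-parallel networks. \emph{STOC}, 2012.
\bibitem{Chopra} S.~Chopra. The graph partitioning polytope on series-parallel and 4-wheel free graphs. \emph{SIAM J. Discrete Math.} 7, 1994.
\bibitem{ChopraRao} S.~Chopra and M.~R. Rao. The partition problem. \emph{Math. Programming} 59, 1993.
\bibitem{Cornaz} D.~Cornaz. Max-multiflow/min-multicut for $G+H$ series-parallel. \emph{Discrete Math.} 311, 2011.
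\bibitem{GG} J.~F. Geelen and B.~Guenin. Packing odd circuits in Eulerian graphs. \emph{J. Combin. Theory Ser. B} 86, 2002.
\bibitem{Guenin} B.~Guenin. A characterization of weakly bipartite graphs. \emph{J. Combin. Theory Ser. B} 83, 2001.
\bibitem{Hu} T.~C. Hu. Multi-commodity network flows. \emph{Oper. Res.} 11, 1963.
\bibitem{Lange} J.-H. Lange. Flow-partitionable signed graphs. arXiv:2005.01536, 2020.
\bibitem{LKA} J.-H. Lange, A.~Karrenbauer and B.~Andres. Partial optimality and fast lower bounds for weighted correlation clustering. \emph{ICML}, 2018.
\bibitem{Lomonosov} M.~V. Lomonosov. Combinatorial approaches to multiflow problems. \emph{Discrete Appl. Math.} 11, 1985.
\bibitem{OS} H.~Okamura and P.~D. Seymour. Multicommodity flows in planar graphs. \emph{J. Combin. Theory Ser. B} 31, 1981.
\bibitem{RW} B.~Rothschild and A.~Whinston. Feasibility of two commodity network flows. \emph{Oper. Res.} 14, 1966.
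\bibitem{SchrijverShort} A.~Schrijver. A short proof of Guenin's characterization of weakly bipartite graphs. \emph{J. Combin. Theory Ser. B} 85, 2002.
\bibitem{SchrijverBook} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{SA} P.~Swoboda and B.~Andres. A message passing algorithm for the minimum cost multicut problem. \emph{CVPR}, 2017.
\end{thebibliography}

\section{Appendix}

This appendix proves Theorem~\ref{thm:routing}. Its only outside ingredient is Menger's theorem. The words \emph{adjacent}, \emph{connected} and \emph{component} always refer to attractive edges. Paths are identified with their node sets where convenient.

A \emph{star} $\la Z;X_1,X_2,X_3\ra$ consists of four disjoint connected sets such that $Z$ is adjacent to each $X_i$ and any two $X_i$ are joined by a repulsive edge. A star yields the minor $\Sm$.

\subsection{Knots}

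\begin{definition}[Knot]
Consider the following data in a signed graph:
\begin{itemize}
\item an attractive edge $e=uv$;
\item a family $\F$ of attractive walks, each of which is closed or joins the ends of a repulsive edge;
\item an acyclic digraph $D$ that is the union of three arc-disjoint directed $u$--$v$ paths. Its arcs are oriented copies of edges, and an edge may have several copies. Its nodes are partitioned into $T_u\ni u$ and $T_v\ni v$. Repulsive arcs lead from $T_u$ to $T_v$, and attractive arcs stay inside $T_u$ or inside $T_v$.
\end{itemize}
A node set $U$ is \emph{admissible} if $u\in U$, $v\notin U$ and each walk in $\F$ crosses $\delta(U)$ at most once. An arc is \emph{bad} for $U$ if it is attractive and in $\delta(U)$, or repulsive and not in $\delta(U)$. A set of arcs is \emph{feasible} if it contains all bad arcs of some admissible set. The data form a \emph{knot} if
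\begin{itemize}
\item[(K1)] every directed $u$--$v$ path of $D$ is feasible, and
\item[(K2)] the empty set is not feasible.
\end{itemize}
\end{definition}

Each directed $u$--$v$ path has exactly one repulsive arc, and its removal leaves two such paths. The sets $T_u$ and $T_v$ are connected. Exchanging $u$ and $v$ and reversing all arcs gives a knot again.

\begin{lemma}\label{lem:knot}
If some Eulerian $w$ on $G$ satisfies the cut condition and has no routing, then $G$ has a knot.
\end{lemma}

\begin{proof}
Choose such a $w$ with $w(E^-)$ minimal. By the cut condition, the ends of each repulsive edge of positive weight are joined by attractive edges of positive weight. Raising these attractive weights, two units at a time, eventually permits a routing. So we may assume that $w$ has no routing but $w+2\chi_e$ has one, where $e=uv\in E^+$ and $w_e\ge1$.

Take a routing of $w+2\chi_e$ of minimum total length, and let $\rho$ be the unused capacity. It is Eulerian and splits into closed attractive walks. We have $\rho_e=0$. Indeed, if $\rho_e\ge2$, we already have a routing of $w$. If $\rho_e=1$, then $\rho-\chi_e$ contains a $u$--$v$ path. Substituting it for $e$ in one cycle and shortcutting gives a routing of $w$.

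Hence at least three cycles $C_1,C_2,C_3$ use $e$. Let $\F$ consist of the attractive paths of all other cycles and of the closed walks. Let $D$ be the union of the paths $C_i-e$, directed from $u$ to $v$.

On a conflicted cycle or closed attractive walk, $\sigma_U$ is zero if the attractive part crosses $\delta(U)$ at most once. Otherwise it is at least $2$. The vector $w-\chi_{C_i}$ is nonnegative and Eulerian and has no routing. By minimality it violates the cut condition at some $U$. Now
\begin{equation}\label{eq:mate}
0>\sigma_U(w-\chi_{C_i})=\sum_{C\ne C_i}\sigma_U(\chi_C)+\sigma_U(\rho)-2\sigma_U(\chi_e),
\end{equation}
where the sum runs over the other members of the routing. So $e\in\delta(U)$ and all other terms vanish. After complementing if necessary, $U$ is admissible and its bad arcs lie in $C_i-e$.

Let $T_u$ be the set of nodes that precede the repulsive arc on some $C_i-e$, and $T_v$ the set of those that follow it. For any two of the three paths, the set $U$ of the third contains their initial parts and avoids their final parts. Hence $T_u\cap T_v=\varnothing$. A directed cycle in $D$ would therefore be attractive. Removing it would leave three directed $u$--$v$ paths and give a shorter routing. So $D$ is acyclic.

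Any directed $u$--$v$ path belongs to a decomposition of $D$ into three such paths. This decomposition gives a routing with the same $\F$, and~\eqref{eq:mate} applied to it proves (K1). An admissible set without bad arcs would have $\sigma_U(w)=-2$, which proves (K2).
\end{proof}

A node is \emph{wrong} for $U$ if it lies in $T_u\setminus U$ or in $T_v\cap U$. We write $Q^\circ$ for the interior of a path $Q$.

\begin{lemma}\label{lem:normal}
If $G$ has a knot, then some minor of $G$ has a knot with directed paths $Q_1,Q_2,Q_3$ that start at $u$, have pairwise disjoint interiors and are of one of the following types.
\begin{itemize}
\item[(I)] All three end at $v$.
\item[(II)] $Q_1$ and $Q_2$ end at a node $x\in T_u\setminus\{u\}$ and $Q_3$ ends at $v$. A directed $x$--$v$ path $\Theta$ avoids all $Q_i^\circ$.
\item[(III)] $T_v=\{v\}$, and all three end on a directed path $\Theta\subseteq T_u\setminus\{u\}$ that avoids all $Q_i^\circ$. A repulsive edge joins $\Theta$ to $v$.
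\end{itemize}
Moreover, for each $i$ there is an admissible set $U_i$ whose wrong nodes lie in $Q_i^\circ$.
\end{lemma}

\begin{proof}
Among all knots in minors of $G$ choose one with the fewest arcs. When we contract attractive edges inside $T_u$ or $T_v$, we replace the walks of $\F$ by their images. The new admissible sets then correspond to the old ones that cut no contracted edge.

\emph{Cut nodes.} Suppose $z\ne u,v$ lies on all directed $u$--$v$ paths. It divides $D$ into a first part $D_1$ and a second part $D_2$. To \emph{collapse} a union of paths running through the whole of $D_k$, contract all their attractive edges. This merges the ends of $D_k$ or leaves parallel repulsive edges between them. In the latter case replace $D_k$ by three copies of one such edge.

If every directed $u$--$z$ path is feasible, collapsing $D_2$ preserves (K1) and (K2). Otherwise let $P$ be a directed $u$--$z$ path that is not feasible. Remove its arcs from $D$ and collapse the rest of $D_1$. Then (K2) holds by the choice of $P$. Condition (K1) holds because $P$ followed by any directed $z$--$v$ path was feasible.

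By minimality, the part $D_k$ concerned already consisted of three parallel repulsive arcs. So, after exchanging $u$ and $v$ if necessary, there are two possibilities. Either $D$ has no cut node, and we put $z=v$. Or it has exactly one cut node $z$, which is followed by three repulsive arcs to $v$.

\emph{Shared nodes.} Call a node other than $z$ and $v$ \emph{shared} if its in-degree is at least two. If there is none, $D$ has three internally disjoint $u$--$z$ paths. They are of type (I), or of type (III) with $\Theta=\{z\}$.

Otherwise we may assume that $T_u$ has a shared node. This is automatic if $z\ne v$, and follows by symmetry if $z=v$. Let $x$ be the first shared node of $T_u$ in a topological order. It is not a cut node, so exactly two directed paths $Q_1,Q_2$ lead from $u$ to $x$. They are attractive and internally disjoint.

Suppose $Q_1$ is not feasible. Remove its arcs from $D$ and contract $Q_2$. Then (K2) holds by assumption. For (K1), prepend $Q_1$ to any path that started at $x$. We obtain a smaller knot. Hence $Q_1$ is feasible, and so is $Q_2$.

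By Menger's theorem there are two internally disjoint directed $u$--$z$ paths. Only one arc leaving $u$ lies outside $Q_1\cup Q_2$, so exactly one of these paths contains $x$. Let $\Theta$ be its part from $x$ to $z$, and let $Q_3$ be the other path. This is type (II) if $z=v$ and type (III) otherwise.

Every directed $u$--$z$ path is feasible by (K1), since one of three parallel repulsive arcs cannot be bad alone. Thus each $Q_i$ is feasible in all cases. Let $U_i$ witness this. Every node of $D$ outside $Q_i^\circ$ lies on a directed $u$--$v$ path that uses no arc of $Q_i$. Such a path has no bad arc and hence no wrong node.
\end{proof}

From now on fix a knot and sets $U_1,U_2,U_3$ as in Lemma~\ref{lem:normal}. Delete all components other than that of $e$, so that $V$ is connected.

Call a pair $\{i,j\}$ \emph{split} if the knot has type (I), or if it has type (II) and $3\in\{i,j\}$. In a pair that is not split, both $Q_i$ and $Q_j$ lie in $T_u$.

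In types (I) and (II), extend $Q_i$ to a $u$--$v$ path, using $\Theta$ if necessary. This path consists of an attractive path $A_i$ from $u$ to a node $a_i$, a repulsive edge $a_ib_i$, and an attractive path $B_i$, which we read from $v$ to $b_i$. Put $A_i^*=A_i-u$ and $B_i^*=B_i-v$. For a split pair the two extended paths share only $u$ and $v$.

\subsection{Growing a Cut}

\begin{lemma}\label{lem:grow}
Let $i\ne j$, and call the components of $U_j\setminus U_i$ and of $U_i\setminus U_j$ \emph{lobes}. If there is no star, then one of the following holds.
\begin{itemize}
\item[(i)] Some lobe meets both $T_u$ and $T_v$.
\item[(ii)] A repulsive edge joins a lobe in $U_j\setminus U_i$ to a lobe in $U_i\setminus U_j$, and these lobes both meet $T_u$ or both meet $T_v$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume that there is no star and that (i) and (ii) fail.

A \emph{region} is a lobe, a component of $U_i\cap U_j$ (an \emph{inner} region), or a component of $V\setminus(U_i\cup U_j)$ (an \emph{outer} region). No node is wrong for both sets. So $T_u$ meets no outer region and $T_v$ meets no inner region.

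A walk in $\F$ changes region at most twice. If it does so twice, it has one of two forms. It may run between an inner and an outer region through a lobe. Or it may run between a lobe in $U_j\setminus U_i$ and a lobe in $U_i\setminus U_j$ through an inner or outer region. In the second case we call it a \emph{link}, and that region its \emph{middle}. The two lobes of a link are joined by a repulsive edge.

Let $R$ be the union of the regions that meet $T_v$. It is connected. Since (i) fails, it contains no region that meets $T_u$.

To \emph{close} a union $X$ of regions, first add all inner regions adjacent to lobes in $X$. Then \emph{absorb}, i.e.\ add, all components of the complement that do not contain $v$. Absorbed regions have no neighbour outside the resulting set. We build an increasing sequence of sets $X$ with these properties:
\begin{itemize}
\item[(a)] $X$ and $V\setminus X$ are connected, $T_u\subseteq X$ and $X\cap R=\varnothing$.
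\item[(b)] No outer region in $X$ has a neighbour outside $X$, and no lobe in $X$ is adjacent to an inner region outside $X$.
\item[(c)] No link has both lobes in $X$ and an outer middle outside $X$.
\end{itemize}
The first $X$ is obtained by closing the union of the regions that meet $T_u$. It satisfies (a) and (b). The lobes of a link violating (c) were not absorbed, so both would meet $T_u$. This would give (ii).

We use two further notions.
\begin{itemize}
\item A lobe $x$ outside $X\cup R$ is \emph{pinned} if a link joins it to a lobe in $X$ through an outer middle that is connected to $v$ within $V\setminus(X\cup x)$.
\item A lobe $x$ outside $R$ is \emph{marked} if a link joins it to a lobe in $R$ through an inner middle that is connected to $u$ within $V\setminus(R\cup x)$. This does not depend on $X$.
\end{itemize}

By (a), $X$ has no bad arc. By (K2), some walk in $\F$ therefore crosses $\delta(X)$ twice. By (b) and (c), this walk is a link with an inner middle in $X$ and both lobes outside $X$. We perform the following step.

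\begin{quote}
\textbf{Growth step.} Choose one of these two lobes that is neither pinned nor contained in $R$. If there is a choice, prefer a marked lobe. Add it to $X$ and close.
\end{quote}

The step preserves (a) and (b). A new violation of (c) would involve the chosen lobe and a lobe of the old $X$, and would show that the chosen lobe was pinned. So (c) is preserved too. We prove that the step is always possible. This is a contradiction, because $X$ grows each time.

\medskip\noindent\textbf{Claim 1.} \emph{The two lobes $x,x'$ of a link are not both pinned.}

Suppose they are. Within the connected set $V\setminus X$, one of them is connected to $v$ avoiding the other. Say this is $x'$. Let $M$ be the middle of the link that pins $x$. Then $M$ is connected to $x'$ within $V\setminus(X\cup x)$. The component $Z$ of $V\setminus(X\cup x\cup x')$ containing $M$ gives the star $\la Z;X,x,x'\ra$.

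\medskip\noindent\textbf{Claim 2.} \emph{No marked lobe is ever pinned.}

Consider the first $X$ for which a marked lobe $x_1$ is pinned. Let the pinning link lead through $M$ to $x_0\subseteq X$. Let the marking link lead through $M'$ to $x_2\subseteq R$.

The repulsive arcs of $D$ join $X$ to $R$. If $M'\not\subseteq X$, the component of $V\setminus(X\cup R\cup x_1)$ containing $M'$ is adjacent to $X$, by the definition of marking. It is then the centre of a star with leaves $X,R,x_1$. Hence $M'\subseteq X$.

Let $Z'$ be the component of $V\setminus(X\cup x_1)$ containing $v$. It contains $R$ and $M$. The lobe $x_0$ was not absorbed, since it is adjacent to $M$.

\smallskip\emph{Case 1: $X$ is not the first set.} Then $x_0$ is the lobe chosen in the last step, since otherwise $x_1$ was pinned earlier.

There is a lobe $y\ne x_1$ that has a repulsive edge to $x_0$ and is connected to $v$ within $V\setminus(x_0\cup x_1)$. To see this, consider the other lobe of the link used in the last step. It is adjacent to the previous $X$, so it qualifies unless it equals $x_1$. If it equals $x_1$, then a marked lobe was available in that step. By the preference rule $x_0$ is marked, and we take for $y$ the lobe in $R$ that marks it.

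Let $Z$ be the component of $X\setminus x_0$ containing $M'$. It is adjacent to $x_0$, $x_1$ and $x_2$. Take a shortest, possibly trivial, path $P$ from $y$ to $Z\cup Z'$ within $V\setminus(x_0\cup x_1)$. If $P$ ends in $Z'$, we obtain the star
\[
\la Z;\ x_0,\ x_1,\ Z'\cup P\cup y\ra .
\]
If $P$ ends in $Z$, let $Z''$ be the component of $Z'\setminus x_2$ containing $M$. It is adjacent to $x_0$, $x_1$ and $x_2$, and we obtain
\[
\la Z'';\ x_0,\ x_1,\ Z\cup P\cup y\cup x_2\ra .
\]

\smallskip\emph{Case 2: $X$ is the first set.} Then $x_0$ meets $T_u$, and $x_2$ meets $T_v$. Both are linked to $x_1$, so by symmetry in $i$ and $j$ we may assume that both lie in $U_j\setminus U_i$. Then $x_0\cap T_u\subseteq Q_i^\circ$ and $x_2\cap T_v\subseteq Q_j^\circ$. In particular the pair is split. Define
\begin{itemize}
\item $L$: the part of $A_i$ after its last node in $x_0$;
\item $L'$: the part of $B_j$ after its last node in $x_2$;
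\item $N$: the union of $B_i$ and the part of $B_j$ before its first node in $x_2$.
\end{itemize}
These sets are pairwise disjoint and avoid $x_0,x_1,x_2$. We have $L\subseteq X$ and $L'\cup N\subseteq R$. The sets $x_0\cup L\ni a_i$ and $x_2\cup L'\ni b_j$ are connected. The set $N$ is connected, contains $v$ and $b_i$, and is adjacent to $x_2$.

Let $\Gamma'$ be a path in $M'$ from a neighbour of $x_1$ to a neighbour of $x_2$. Let $\Gamma$ be a path in $M$ from a neighbour of $x_1$ to a neighbour of $x_0$.

If $\Gamma'$ misses $L$, its component in $X\setminus(x_0\cup L)$ is the centre of a star with leaves $x_0\cup L$, $x_1$, $R$. If $\Gamma$ misses $L'$, its component in $Z'\setminus(x_2\cup L')$ is the centre of a star with leaves $X$, $x_1$, $x_2\cup L'$. So $\Gamma'$ meets $L$ and $\Gamma$ meets $L'$. In particular $a_i\in L$.

Consider the first and the last node of $\Gamma$ in $N\cup L'$. Let $\Gamma_1$ be the part of $\Gamma$ before the first, and $\Gamma_2$ the part after the last. Either may be empty.
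\begin{itemize}
\item If the first lies in $N$, then $\la N\cup\Gamma_1;\ X,\ x_1,\ x_2\cup L'\ra$ is a star. It uses $e$ and $a_jb_j$.
\item If both lie in $L'$, then $\la L'\cup\Gamma_1\cup\Gamma_2;\ X,\ x_1,\ x_2\cup N\ra$ is a star. It uses $a_ib_i$.
\item If the first lies in $L'$ and the last in $N$, let $\Gamma_0$ be the part of $\Gamma$ before its first node in $N$. Then $\la L'\cup\Gamma_0;\ x_0\cup\Gamma_2\cup N,\ x_1,\ x_2\cup\Gamma'\cup L\ra$ is a star. It uses $a_ib_i$.
\end{itemize}
This proves Claim 2.

\medskip
Return to the two lobes in the growth step. They do not both lie in $R$, since (ii) fails. If one lies in $R$, the other is marked, because the middle lies in $X$. By Claim 2 it can be chosen. If neither lies in $R$, one can be chosen by Claim 1.
\end{proof}

\subsection{Six Paths}

The next lemma handles type (III). It is a statement about an arbitrary signed graph.

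\begin{lemma}\label{lem:six}
Let $st$ be a repulsive edge, and let $m_1,m_2,m_3$ be adjacent to both $s$ and $t$. Let $Y_i^+,Y_i^-$ $(i=1,2,3)$ be six disjoint sets that avoid $s$ and $t$, with $m_i\in Y_i^+$. Suppose that for all $i\ne j$ an attractive path $H_{ij}\subseteq Y_i^+\cup Y_j^-$ starts at $m_i$, and that a repulsive edge joins the last nodes of $H_{ij}$ and $H_{ji}$. Then $\Sm$ or $\Km$ is a minor.
\end{lemma}

\begin{proof}
Take a counterexample with the fewest nodes. Three operations preserve the hypotheses, after shortcutting the paths where necessary:
\begin{itemize}
\item contracting an attractive edge inside one of the six sets;
\item deleting a node of these sets that lies on no path;
\item merging a node that lies on exactly one path into its predecessor, which keeps its set.
\end{itemize}
So every node of the six sets lies on both paths that may contain it. Hence $H_{ij}$ alternates between $Y_i^+$ and $Y_j^-$ and covers both. In particular
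\begin{equation}\label{eq:sizes}
|Y_i^+|-|Y_j^-|\in\{0,1\}\qquad(i\ne j).
\end{equation}

Suppose all $Y_j^-$ are nonempty. With indices modulo $3$, merge $m_i$ into its successor $m'_{i+1}\in Y_{i+1}^-$ on $H_{i,i+1}$. Use $Y_j^-$ as the new $Y_j^+$, and $Y_i^+-m_i$ as the new $Y_i^-$. As the new $H_{ji}$ use the part of $H_{ij}$ from $m'_j$ onwards. This is a smaller counterexample.

So we may assume $Y_3^-=\varnothing$. By~\eqref{eq:sizes}, $Y_1^+=\{m_1\}$, $Y_2^+=\{m_2\}$ and $|Y_3^+|\le2$. For $j=1,2$ the set $Y_j^-$ has at most one node $n_j$.

If $Y_3^+=\{m_3,p\}$, then both $n_j$ exist and are adjacent to $m_3$ and $p$. There are repulsive edges $pm_1$ and $n_1n_2$. Contracting $m_2n_1$ and $m_3n_2$ gives $\Km$.

If $Y_3^+=\{m_3\}$, there are three cases.
\begin{itemize}
\item Neither $n_j$ exists. Then $\la s;m_1,m_2,m_3\ra$ is a star.
\item Exactly one exists, say $n_1$. Then we have $\Km$ with $p=n_1$.
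\item Both exist. Then there are repulsive edges $m_1n_1$, $n_1n_2$ and $n_2m_2$, and $\la m_3;n_1,n_2,\{m_1,s,m_2\}\ra$ is a star.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:routing}}

Suppose the theorem fails. Lemmas~\ref{lem:knot} and~\ref{lem:normal} give a knot with sets $U_1,U_2,U_3$ in a signed graph that has neither minor. For $\{i,j,k\}=\{1,2,3\}$ put
\[
Y_i^+=(U_j\cap U_k)\setminus U_i,\qquad Y_i^-=U_i\setminus(U_j\cup U_k).
\]
These six sets are disjoint, and $U_j\setminus U_i=Y_i^+\cup Y_j^-$. A node is wrong for at most one $U_i$. Therefore
\begin{equation}\label{eq:where}
Y_i^+\cap V(D)\subseteq Q_i^\circ\cap T_u,\qquad Y_i^-\cap V(D)\subseteq Q_i^\circ\cap T_v.
\end{equation}
All disjointness claims below follow from these facts. Write $i\to j$ if some component $\Lambda_{ij}$ of $U_j\setminus U_i$ meets both $T_u$ and $T_v$.

\emph{Every split pair satisfies $i\to j$ or $j\to i$.} Otherwise Lemma~\ref{lem:grow}(ii) gives lobes $x\subseteq U_j\setminus U_i$ and $x'\subseteq U_i\setminus U_j$. If they meet $T_u$, they avoid $T_v$, and $\la u;\,A_i^*\cup x,\,A_j^*\cup x',\,T_v\ra$ is a star. If they meet $T_v$, then $\la v;\,B_j^*\cup x,\,B_i^*\cup x',\,T_u\ra$ is a star.

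\paragraph{Type (I).}
All pairs are split. Up to renaming, either $1\to2\to3\to1$, or $1\to2\to3$ and $1\to3$. In the first case
\[
\la\{u,v\};\ A_1^*\cup\Lambda_{12}\cup B_2^*,\ A_2^*\cup\Lambda_{23}\cup B_3^*,\ A_3^*\cup\Lambda_{31}\cup B_1^*\ra
\]
is a star.

In the second case let $P$ be a shortest $A_1^*$--$B_2^*$ path in $\Lambda_{12}$, and $P'$ a shortest $A_2^*$--$B_3^*$ path in $\Lambda_{23}$. Take the disjoint connected sets
\[
s=A_3,\quad t=B_3^*\cup (P')^\circ,\quad p=B_2^*,\quad m_1=A_2^*,\quad m_2=A_1^*\cup P^\circ,\quad m_3=B_1.
\]
The edges $a_3b_3$, $a_1b_1$, $a_2b_2$ give the repulsive edges $st$, $m_2m_3$, $pm_1$. The set $\Lambda_{13}$ contains a path from $m_2$ to $t$ and avoids the other four sets. The remaining attractive edges of $\Km$ come from $P$, $P'$ and the edges at $u$ and $v$. So $\Km$ is a minor.

\paragraph{Type (II).}
Here $Y_1^-$ and $Y_2^-$ avoid $D$, so $i\to j$ is possible only for $j=3$. The split pairs give $1\to3$ and $2\to3$. For the pair $\{1,2\}$ no lobe meets $T_v$. Lemma~\ref{lem:grow}(ii) therefore gives a repulsive edge between a lobe $y\subseteq U_2\setminus U_1$ that meets $Q_1^\circ$ and a lobe $y'\subseteq U_1\setminus U_2$ that meets $Q_2^\circ$. Take
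\[
s=A_3,\quad p=\Theta\cap T_u,\quad m_1=\Theta\cap T_v,\quad m_2=Q_1^\circ\cup y,\quad m_3=Q_2^\circ\cup y'.
\]
Let $t$ consist of $B_3^*$, the interior of a shortest $B_3^*$--$m_2$ path in $\Lambda_{13}$, and the interior of a shortest $B_3^*$--$m_3$ path in $\Lambda_{23}$. The six sets are disjoint and connected. Both $s$ and $t$ are adjacent to all $m_i$, and $p$ is adjacent to $m_2$ and $m_3$. The repulsive edges are $a_3b_3$, the edge between $y$ and $y'$, and the repulsive arc of $\Theta$. So $\Km$ is a minor.

\paragraph{Type (III).}
No lobe meets $T_v=\{v\}$. For every pair, Lemma~\ref{lem:grow}(ii) gives a repulsive edge between a lobe in $Y_i^+\cup Y_j^-$ that meets $Q_i^\circ$ and a lobe in $Y_j^+\cup Y_i^-$ that meets $Q_j^\circ$. Contract $e$ to a node $s$, the path $\Theta$ to a node $t$, and each $Q_i^\circ$ to a node $m_i$, which we place in $Y_i^+$. By~\eqref{eq:where}, the six sets remain disjoint and avoid $s$ and $t$. The lobes supply the paths $H_{ij}$, so Lemma~\ref{lem:six} gives $\Sm$ or $\Km$.

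\medskip
Each type leads to a contradiction, which proves Theorem~\ref{thm:routing}.\qed

\end{document}
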